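# An Irrational Scaling Law for Integrator Reach Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the scaling of all intrinsic volumes of the reach set of a $d$-fold integrator with a bounded scalar input, in the state coordinates that make them smallest. Relative to a ball of equal volume, the $k$th root of the intrinsic volume of order $d-k$ is $(d/k)^{\sqrt2-1+o(1)}$ as $d/k\to\infty$, uniformly in $k$. The corresponding exponent is $0$ for ellipsoids and $1/2$ for boxes. In particular, the least surface area of a unit volume affine image of the reach set is $d^{\sqrt2-1/2+o(1)}$. We deduce that an ellipsoidal initial set of relative volume radius $\varepsilon$ enlarges the volume radius of the reach set by a fraction at least $\varepsilon^{1/\sqrt2+o(1)}$, as $\varepsilon\to0$ with $d\ge\varepsilon^{-1/\sqrt2}$. An explicit ellipsoid attains this exponent, whereas the Brunn–Minkowski inequality gives only $\varepsilon$. The number $\sqrt2$ comes from the peaks of the switching function, which we analyze as a random characteristic polynomial.

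## I. Introduction

Integrator chains are the normal form of controllable linear systems and a standard test case for reachability algorithms. Haddad and Halder [1], [2] computed the volume and diameter of their reach sets, and studied how these scale with the state dimension. Those two numbers do not give the surface area. Nor do they give the volume when the initial state is uncertain, for which [1, Remark 2] offers the Brunn–Minkowski bound. Both questions lead to the intrinsic volumes. We address the following.

- **Q1.** How large are the intrinsic volumes of the reach set in the best state coordinates (Sections IV-A and IV-B)?
- **Q2.** How much volume must an ellipsoidal initial uncertainty add (Section IV-C)?
- **Q3.** What does this imply for approximation by simple shapes (Section V)?

We consider the dynamics
$$\dot x_1=x_2,\quad\dots,\quad \dot x_{d-1}=x_d,\quad \dot x_d=u,\qquad |u|\le\mu ,$$
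with state matrix $\boldsymbol A$ and $\mu>0$. An asymmetric input interval only translates the sets below. The reach set at time $t>0$ from an initial set $\mathcal X_0$ is the Minkowski sum
$$\mathcal R(\mathcal X_0,t)=e^{t\boldsymbol A}\mathcal X_0+\mathcal R,\qquad \mathcal R:=\Big\{\int_0^t\boldsymbol\xi(s)u(s)\,ds:\ |u|\le\mu\Big\},\tag{1}$$
where $\boldsymbol\xi(s)=(s^{d-1}/(d-1)!,\dots,s,1)^\top$. The states have different physical units, so no Euclidean structure is given in advance. We therefore prove lower bounds that hold in all linear coordinates, and match their exponents in one explicit coordinate system.

Work after [1] has extended the boundary parameterization to other linear systems [3], [4]. We know of no earlier asymptotic result on the minimal intrinsic volumes of $\mathcal R$. Minimization over linear images goes back to Petty [5] for surface area; see [6] for the other intrinsic volumes. The isoperimetric inequality and Ball's reverse inequality [7] place the least surface area of a symmetric body of unit volume between a constant times $\sqrt d$ and $2d$. For $\mathcal R$ we find the exponent $\sqrt2-\frac12=0.914\ldots$

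The mechanism is the freezing of random characteristic polynomials, predicted by Fyodorov, Hiary and Keating [8]. Maxima of such polynomials were determined for circular ensembles in [9], [10], and for ensembles with soft edges in [11]. Links between moment spaces and Jacobi ensembles appear in [12]. These results do not cover our problem. Our ensemble has hard edges, $k$ peaks must be treated at once, and the lower bound must hold for every Euclidean norm on polynomials. We prove the required estimates directly. We borrow de Bruijn's Pfaffian formula [13], a form of the isoperimetric inequality for convex curves [14], [15], Johansson's loop equation method [16], and Kistler's splitting into finitely many scales [17].

Section II collects preliminaries. Section III relates the reach set to a random matrix ensemble. Section IV states the main results, and Section V applies them to benchmarking. Section VI concludes. The proofs are in the Appendix.

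## II. Preliminaries

*1) Notation.* The letters $C,c$ denote positive absolute constants that may change from line to line. Dependence on a parameter is shown by a subscript, and $a\asymp b$ means $cb\le a\le Cb$. We write $[n]=\{1,\dots,n\}$ and $\mathcal B$ for the unit ball of $\mathbb R^d$. The unit ball of $\mathbb R^n$ has volume $\omega_n$, and $\omega_n^{1/n}\asymp n^{-1/2}$. Ellipsoids are nondegenerate. Throughout,
$$L:=d/k,\qquad \Lambda:=k\log L .$$
If $k\le d/2$, then $k+\log d\le C\Lambda$.

*2) Mixed volumes.* For a convex body $\mathcal K$ and an ellipsoid $\mathcal E$, define $V_k$ by
$$\operatorname{vol}(\mathcal K+\rho\mathcal E)=\sum_{k=0}^d\binom dk V_k(\mathcal K,\mathcal E)\rho^k .\tag{2}$$
Up to a dimensional factor, $V_k(\mathcal K,\mathcal B)$ is the intrinsic volume of order $d-k$. The surface area is $dV_1(\mathcal K,\mathcal B)$. Put
$$Q_k(\mathcal K;\mathcal E):=\Big(\frac{V_k(\mathcal K,\mathcal E)}{\operatorname{vol}\mathcal K}\Big)^{1/k}\Big(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal E}\Big)^{1/d},\qquad Q_k(\mathcal K):=\inf_{\mathcal E}Q_k(\mathcal K;\mathcal E).$$
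Thus $Q_k(\mathcal K)^k$ is the infimum, over linear images of $\mathcal K$, of the intrinsic volume of order $d-k$ divided by that of a ball of equal volume. It is an affine invariant. The Alexandrov–Fenchel inequality [18, Sec. 7.3] says that $V_k$ is log-concave in $k$. Hence
$$Q_1(\mathcal K;\mathcal E)\ge Q_2(\mathcal K;\mathcal E)\ge\dots\ge Q_d(\mathcal K;\mathcal E)=1 .\tag{3}$$

For $\mathcal E=\boldsymbol P\mathcal B$, let $\|\boldsymbol y\|_{\mathcal E}=|\boldsymbol P^\top\boldsymbol y|$. The same symbol denotes the induced Euclidean norm on $k$-vectors. Suppose $\operatorname{vol}\mathcal E=\omega_d$, and let $J$ be a random $k$-subset of $[d]$ containing each index with probability $k/d$. Then every basis $\boldsymbol p_1,\dots,\boldsymbol p_d$ satisfies the Szász-type inequality
$$\mathbb E\,\Big\|\bigwedge_{i\in J}\boldsymbol p_i\Big\|_{\mathcal E}\ge|\det(\boldsymbol p_1,\dots,\boldsymbol p_d)|^{k/d}.\tag{4}$$
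Indeed, the norm is at least the product over $J$ of the Gram–Schmidt lengths of the full basis, and Jensen's inequality applies.

*3) Trigonometric coordinates.* The substitution $s=t(1+\cos\theta)/2$ shows that $\mathcal R$ is affinely equivalent to
$$\mathcal Z:=\Big\{\int_0^\pi\boldsymbol\phi(\theta)u(\theta)\,d\theta:\ 0\le u\le1\Big\},\qquad \boldsymbol\phi(\theta):=(\sin\theta,\dots,\sin d\theta)^\top .$$
The same map sends the ellipsoid
$$\mathcal E_*:=\Big\{\int_0^t\boldsymbol\xi(s)v(s)\,ds:\ \int_0^t\frac{v(s)^2\,ds}{\pi\sqrt{s(t-s)}}\le\mu^2\Big\}$$
to a ball. For $\boldsymbol\theta\in[0,\pi]^n$, put
$$D(\boldsymbol\theta):=\big|\det[\sin i\theta_j]_{i,j\le n}\big|=\prod_j\sin\theta_j\prod_{i<j}|2\cos\theta_i-2\cos\theta_j|.$$
The volume formula of [1], which rests on [13], reads $\operatorname{vol}\mathcal Z=Z_d$, where
$$Z_n:=\frac1{n!}\int D=\prod_{j=0}^{n-1}\frac{2\cdot4^j\,j!^2}{(2j+1)!},\qquad \frac{Z_n}{Z_{n-1}}=\sqrt{\frac\pi n}\,\big(1+O(1/n)\big).\tag{5}$$

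*4) Test functions.* A test function is a smooth function $f(\theta)=\sum_{m\ge1}f_m\cos m\theta$. We use the inner product $\langle f,g\rangle=\frac12\sum_m mf_mg_m$ and its norm $\|f\|$. Define
$$\Gamma_\eta(x,\theta):=\sum_{m\ge1}\frac2m e^{-m\eta}\cos mx\cos m\theta=-\sum_\pm\log\big|1-e^{-\eta+\mathrm i(x\pm\theta)}\big|,$$
and write $\Gamma^x_\eta=\Gamma_\eta(x,\cdot)$. The series, and the identity $|1-e^{-\eta+\mathrm i\theta}|^2=e^{-\eta}(2\cosh\eta-2\cos\theta)$, give
$$\langle\Gamma^x_\eta,\Gamma^{x'}_{\eta'}\rangle=\Gamma_{\eta+\eta'}(x,x'),\qquad \Gamma_0(x,\theta)=-\log|2\cos x-2\cos\theta|,\qquad\Gamma_\eta\le\Gamma_0+\eta.\tag{6}$$
The ends of the time interval enter through
$$w(\theta):=\tfrac12\log\big|1-e^{-2/d+2\mathrm i\theta}\big|=-\sum_{m\text{ even}}\frac{e^{-m/d}}m\cos m\theta .$$
For $d\ge2$ we have $\|w\|^2\le C\log d$ and $2\sin\theta\le e^{1/d+2w(\theta)}$. For $1/d\le\eta\le1$ and $0<x<\pi$,
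$$\Gamma_{2\eta}(x,x)\le\log\frac d{\sin x}+C,\qquad -\langle\Gamma_\eta^x,w\rangle\le\frac12\log\frac1{\sin x}+C.\tag{7}$$
Finally, for $\boldsymbol x\in[0,\pi]^k$ we set $f_{\boldsymbol x,\eta}:=-\sum_j\Gamma_\eta^{x_j}$.

## III. Switching Times and Random Matrices

Let $\mathbb P_n$ be the law on $[0,\pi]^n$ with density $D/(n!Z_n)$. Under it, the points $\cos\theta_i$ form a Jacobi ensemble with $\beta=1$. Put
$$S(f):=\sum_i f(\theta_i),\qquad Y(f):=S(f)-\langle f,w\rangle .$$
For $\boldsymbol\theta\in[0,\pi]^{d-k}$, let the $k$-vector $\Omega_{\boldsymbol\theta}$ be the Hodge dual of $\boldsymbol\phi(\theta_1)\wedge\dots\wedge\boldsymbol\phi(\theta_{d-k})$. When $k=1$, it is normal to $\mathcal Z$ at the boundary points reached with switching times $\boldsymbol\theta$.

**Proposition 1.** *Let $1\le k\le d/2$, $n=d-k$ and $\operatorname{vol}\mathcal E=\omega_d$. Then*
$$Q_k(\mathcal Z;\mathcal E)\asymp\frac{\Psi_k(\mathcal E)^{1/k}}{\sqrt{dL}},\qquad \Psi_k(\mathcal E):=\frac1{n!\,Z_d}\int_{[0,\pi]^n}\|\Omega_{\boldsymbol\theta}\|_{\mathcal E}\,d\boldsymbol\theta.\tag{8}$$
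*With $\boldsymbol x$ running over the increasing $k$-tuples of grid points $\pi i/(d+1)$, $i\in[d]$,*
$$\Psi_k(\mathcal B)\le C^k\,\mathbb E_n\Big[\Big(\sum_{\boldsymbol x}D(\boldsymbol x)^2e^{2S(f_{\boldsymbol x,0})}\Big)^{1/2}\Big].\tag{9}$$

By (6), $e^{S(f_{\boldsymbol x,0})}$ is a product of $k$ absolute values of the characteristic polynomial of the ensemble. Two estimates control it. The first holds for every test function.

**Proposition 2.** *For $d\ge2$, $1\le n\le d$ and every test function $f$,*
$$\mathbb E_n e^{Y(f)}\le d^{C}e^{\|f\|^2/2}.\tag{10}$$

The second is two-sided. It applies when the points $x_j$ are evenly spread.

**Proposition 3.** *Let $1\le k\le d/2\le n\le d$ and $1/d\le\eta\le1/k$. Suppose $\pi(j-1)/k\le x_j\le\pi j/k$ for $j\in[k]$, and put $f=f_{\boldsymbol x,\eta}$. Then $\|f\|^2\le Ck\log\frac{e}{k\eta}$, and*
$$\Big|\log\mathbb E_ne^{aY(f)}-\frac{a^2}2\|f\|^2\Big|\le\frac{C\Lambda}{d\eta}\qquad\text{for }|a|\le2.\tag{11}$$

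## IV. Size

### A. Intrinsic Volumes

**Theorem 1.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for all $1\le k\le d$, all $t,\mu>0$ and every ellipsoid $\mathcal E$,*
$$Q_k(\mathcal R;\mathcal E)\ge C_\delta^{-1}\Big(\frac dk\Big)^{\sqrt2-1-\delta},\qquad Q_k(\mathcal R;\mathcal E_*)\le C_\delta\Big(\frac dk\Big)^{\sqrt2-1+\delta}.$$

Thus one ellipsoid attains the optimal exponent for all $k$ simultaneously. For comparison, $Q_k=1$ for an ellipsoid, and $Q_k\asymp(d/k)^{1/2}$ for a parallelotope (Appendix H).

The following heuristic is not used in the proof, but it explains the exponent. The number $Q_k$ compares the root mean square of the switching function with its mean absolute value, over a stretch containing $L$ switches. On this stretch, the logarithm of its modulus resembles $L$ correlated Gaussian variables of variance $\log L$. The mean absolute value is about $L^{1/2}$. The mean square is dominated by the highest peak, of height about $L^{\sqrt2}$, so the root mean square is about $L^{\sqrt2-1/2}$. The ratio is $L^{\sqrt2-1}$.

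**Remark 1.** By affine invariance, Theorem 1 holds for every controllable single input system with nilpotent state matrix, with the corresponding image of $\mathcal E_*$. The substitution $s\mapsto e^{\lambda s}$ gives the same conclusion for the spectrum $\{\lambda,2\lambda,\dots,d\lambda\}$ with real $\lambda\ne0$.

### B. Surface Area

Let $\operatorname{iq}(\mathcal K)=d\,\omega_d^{1/d}Q_1(\mathcal K)$. This is the least surface area of a unit volume affine image of $\mathcal K$. For several inputs ranging over a box, the reach set from a point is a product $\mathcal R^\Box=\mathcal R_1\times\dots\times\mathcal R_N$ of single input reach sets [1]. Their dimensions are the relative degrees $r_1,\dots,r_N$, which sum to $d$.

**Corollary 2.** *Let the input set be a nondegenerate box, and put $\bar r:=\prod_j r_j^{r_j/d}$. For every $\delta>0$,*
$$C_\delta^{-1}\,d\,\bar r^{\sqrt2-3/2-\delta}\le\operatorname{iq}(\mathcal R^\Box)\le C_\delta\,d\,\bar r^{\sqrt2-3/2+\delta}.$$
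*For one input, $\operatorname{iq}(\mathcal R)=d^{\sqrt2-1/2+o(1)}$ as $d\to\infty$.*

### C. Volume under Initial Uncertainty

We return to one input. Let $\mathcal X_0$ be an ellipsoid with $\operatorname{vol}\mathcal X_0=\varepsilon^d\operatorname{vol}\mathcal R$. The relative growth of the volume radius is
$$\Delta:=\Big(\frac{\operatorname{vol}\mathcal R(\mathcal X_0,t)}{\operatorname{vol}\mathcal R}\Big)^{1/d}-1 .$$
The bound in [1, Remark 2] is $\Delta\ge\varepsilon$.

**Theorem 3.** *Let $0<\varepsilon\le1$, $\delta>0$ and $L_\varepsilon:=\min\{d,\varepsilon^{-1/\sqrt2}\}$. Every such ellipsoid $\mathcal X_0$ satisfies*
$$\Delta\ge C_\delta^{-1}\,\varepsilon\,L_\varepsilon^{\sqrt2-1-\delta}.$$
*If $e^{t\boldsymbol A}\mathcal X_0$ is homothetic to $\mathcal E_*$, then also $\Delta\le C_\delta\,\varepsilon\,L_\varepsilon^{\sqrt2-1+\delta}$.*

There are two regimes. For $\varepsilon\le d^{-\sqrt2}$, the least possible growth is $\varepsilon\,d^{\sqrt2-1+o(1)}$ as $d\to\infty$. For $\varepsilon\ge d^{-\sqrt2}$, it is $\varepsilon^{1/\sqrt2+o(1)}$ as $\varepsilon\to0$, uniformly in $d$.

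## V. Benchmarking Approximations

The numbers $Q_k$ limit the quality of any approximation by a given class of shapes. For convex bodies $\mathcal K_1\subseteq\mathcal K_2$,
$$\frac{\operatorname{vol}\mathcal K_1}{\operatorname{vol}\mathcal K_2}\le\Big(\frac{Q_k(\mathcal K_2)}{Q_k(\mathcal K_1)}\Big)^k\qquad(1\le k\le d).\tag{12}$$
The exponent $\sqrt2-1$ lies strictly between those of ellipsoids and parallelotopes. This gives a loss that no algorithm can avoid.

**Corollary 4.** *There is $c>0$ such that the following holds for all large $d$. Every ellipsoid containing $\mathcal R$ has volume at least $e^{cd}\operatorname{vol}\mathcal R$. Every parallelotope contained in $\mathcal R$ has volume at most $e^{-cd}\operatorname{vol}\mathcal R$.*

## VI. Epilogue

*Recap.* In the best coordinates, the single exponent $\sqrt2-1$ governs all intrinsic volumes of the single input integrator reach set. It fixes the scaling of the least surface area and of the least effect of an ellipsoidal initial uncertainty.

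*What next.* We have determined exponents only. The circular case [10] suggests a further factor $(\log L)^{-3\sqrt2/4}$ in $Q_k$, which we have not proved. We also do not know whether $\sqrt2-1$ is the smallest exponent among all controllable single input systems with real spectrum.

## Appendix

### A. Proof of Proposition 1

Adding a segment $[0,\boldsymbol v]$ to a convex body increases its volume by $|\boldsymbol v|$ times the volume of its projection on $\boldsymbol v^\perp$. Iteration gives
$$\operatorname{vol}\Big(\mathcal E+\sum_i[0,\boldsymbol v_i]\Big)=\sum_I\Big|\bigwedge_{i\in I}\boldsymbol v_i\Big|\operatorname{vol}_{d-|I|}\big(\mathcal E\,|\,\boldsymbol v_I^\perp\big).\tag{13}$$
The projection of $\mathcal E$ on a $k$-plane with unit $k$-vector $\Omega$ has volume $\omega_k\|\Omega\|_{\mathcal E}$. Approximating $\mathcal Z$ by Riemann sums and comparing with (2), we obtain
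$$\binom dkV_k(\mathcal Z,\mathcal E)=\omega_kZ_d\Psi_k(\mathcal E).$$
Now (8) follows from $\binom dk^{1/k}\asymp L$ and $Z_d^{1/d}\asymp\omega_d^{1/d}$.

The vectors $\sqrt{2/(d+1)}\,\boldsymbol\phi(\pi i/(d+1))$ form an orthonormal basis. Hence
$$|\Omega_{\boldsymbol\theta}|^2=\Big(\frac2{d+1}\Big)^k\sum_{\boldsymbol x}D(\boldsymbol\theta,\boldsymbol x)^2,\qquad D(\boldsymbol\theta,\boldsymbol x)=D(\boldsymbol\theta)D(\boldsymbol x)e^{S(f_{\boldsymbol x,0})}.$$
Since $Z_n/Z_d\le(C\sqrt d)^k$ by (5), this gives (9). ∎

### B. Proof of Proposition 2

**Step 1: a Pfaffian bound.** Let $\varphi_1,\dots,\varphi_n$ be orthonormal in $L^2[0,1]$, and suppose that $\det[\varphi_i(s_j)]$ does not change sign on increasing tuples. We claim that
$$\frac1{n!}\int_{[0,1]^n}|\det[\varphi_i(s_j)]|\,d\boldsymbol s\le c_n:=\frac{(2/\pi)^{\lfloor n/2\rfloor}}{(n-1)!!}.\tag{14}$$
Let $\mathsf J$ be the integral operator with kernel $\operatorname{sgn}(s'-s)$. By de Bruijn's formula [13], the left side of (14) is the absolute Pfaffian of $[\int\varphi_i\,\mathsf J\varphi_j]$. For odd $n$, this matrix is bordered by the vector $(\int\varphi_i)_i$.

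The eigenfunctions of $\mathsf J$ are $e^{\pm\mathrm i\pi(2j-1)s}$, $j\ge1$. Its singular values are therefore $2/(\pi(2j-1))$, each twice. The absolute determinant of an $n$-dimensional compression is at most the product of the $n$ largest singular values. This proves (14) for even $n$.

For odd $n$, rotate the $\varphi_i$ so that $\varphi_2,\dots,\varphi_n$ have mean zero. The Pfaffian is then $\pm\int\varphi_1$ times the Pfaffian for the other functions, and $|\int\varphi_1|\le1$. The compression of $\mathsf J$ to mean zero functions has eigenfunctions $e^{\pm2\pi\mathrm ijs}$ and singular values $1/(\pi j)$, each twice. Again (14) follows.

**Step 2: reduction to a Gram determinant.** Apply (14) after orthonormalizing the functions $e^{f(\pi s)}\sin(m\pi s)$, $m\in[n]$. This gives
$$Z_n\,\mathbb E_ne^{S(f)}\le(\pi/\sqrt2)^nc_n\sqrt G,\qquad G:=\det\Big[\frac2\pi\int_0^\pi e^{2f}\sin m\theta\sin m'\theta\,d\theta\Big]_{m,m'\le n}.$$
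In passing from $n-2$ to $n$, both $Z_n$ and $(\pi/\sqrt2)^nc_n$ are multiplied by $(\pi/n)(1+O(1/n))$. Therefore $\mathbb E_ne^{S(f)}\le d^C\sqrt G$.

**Step 3: a Toeplitz bound.** Put $g=f+w$. For a weight $\rho$, define
$$H(\rho):=\frac{(2/\pi)^n}{n!}\int_{[0,\pi]^n}\prod_{i<j}(2\cos\theta_i-2\cos\theta_j)^2\prod_j\rho(\theta_j)e^{2g(\theta_j)}\,d\boldsymbol\theta .$$
Andréief's identity, the bound $2\sin\theta\le e^{1/d+2w}$ and the Cauchy–Schwarz inequality give
$$G\le e\,H\big(\sin\tfrac\theta2\cos\tfrac\theta2\big)\le e\sqrt{H(\sin^2\tfrac\theta2)\,H(\cos^2\tfrac\theta2)}.$$
The last two factors are the Gram determinants of $\sqrt2\sin(m-\frac12)\theta$ and of $\sqrt2\cos(m-\frac12)\theta$, $m\in[n]$, for the measure $e^{2g}d\theta/2\pi$ on $[-\pi,\pi]$. Since $g$ is even, their product is the Toeplitz determinant of order $2n$ with symbol $e^{2g}$.

By the strong Szegő theorem for positive symbols [19, Sec. 2.1 and Ch. 6], these Toeplitz determinants increase with their order to $\exp\sum_m mg_m^2=e^{2\|g\|^2}$. Thus $G\le e^{1+\|f+w\|^2}$. Expanding the square and using $\|w\|^2\le C\log d$ proves (10). ∎

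### C. Proof of Proposition 3

**Step 1: bounds on $f$.** Let $\tilde f_\tau$ be the conjugate function of $f_{\boldsymbol x,\tau}$, obtained by replacing $\cos m\theta$ with $\sin m\theta$. For almost every $\theta\in(0,\pi)$,
$$\tilde f_0(\theta)=k\theta-\pi\#\{j:x_j<\theta\}.$$
This function is bounded by $\pi$, and its variation over a period is at most $4\pi k$. Its harmonic extension $\tilde f_\tau$ is bounded by $\pi$ and has gradient at most $C/\tau$. Also $\int|\tilde f_\tau'|\le Ck$. Therefore
$$-\partial_\tau\|f_{\boldsymbol x,\tau}\|^2=\frac1\pi\int_{-\pi}^\pi(\tilde f_\tau')^2\le C\min\{k/\tau,\ 1/\tau^2\}.$$
Integration gives $\|f_{\boldsymbol x,\tau}\|^2\le Ck\log(e/(k\tau))$ for $\tau\le1/k$. This is the first claim, and the bound is at most $C\Lambda$ for $\tau\ge1/(4d)$. The gradient bound also gives $\sup|f'|\le C/\eta$.

**Step 2: moments under the tilted law.** Let $F(a)=\log\mathbb E_ne^{aY(f)}$, and let $\mathbb E^a$ refer to the law $e^{aY(f)-F(a)}\mathbb P_n$. The function $F$ is convex, vanishes at $0$, and is at most $C\Lambda$ on $[-3,3]$ by (10). So the relative entropy $aF'(a)-F(a)$ is at most $C\Lambda$ for $|a|\le2$. The entropy inequality gives, for bounded $X$,
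$$\mathbb E^aX\le C\Lambda+\log\mathbb E_ne^X.\tag{15}$$

Let $\chi_m$ be $1$ for even $m$ and $0$ for odd $m$. Set
$$T_m:=\sum_i\cos m\theta_i+\frac{\chi_m}2,\qquad \zeta_m:=m^{-1/2}e^{-m\eta/2}\,T_m .$$
Since $0\le T_m-Y(\cos m\,\cdot)\le m/(2d)$ and $d\eta\ge1$, (10) yields
$$\mathbb E_ne^{\boldsymbol y\cdot\boldsymbol\zeta}\le d^Ce^{|\boldsymbol y|^2/4+|\boldsymbol y|/2}\le d^{C}e^{|\boldsymbol y|^2/2}.$$
Average this over a centered Gaussian $\boldsymbol y$ with covariance $0\preceq\boldsymbol H\preceq\frac12\boldsymbol I$. The result is
$$\mathbb E_n\exp(\tfrac12\boldsymbol\zeta^\top\boldsymbol H\boldsymbol\zeta)\le d^C\det(\boldsymbol I-\boldsymbol H)^{-1/2}\le d^Ce^{\operatorname{tr}\boldsymbol H}.$$
Now apply (15) to suitable multiples of the variables below, replacing an indefinite $\boldsymbol H$ by $|\boldsymbol H|$. For vectors $\boldsymbol y$, symmetric matrices $\boldsymbol H$ and test functions $h$, we get
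$$\begin{gathered}|\mathbb E^a\boldsymbol y\cdot\boldsymbol\zeta|\le C|\boldsymbol y|\sqrt\Lambda,\qquad|\mathbb E^aS(h)|\le C\|h\|\sqrt\Lambda,\\ |\mathbb E^a\boldsymbol\zeta^\top\boldsymbol H\boldsymbol\zeta|\le C\big(\Lambda\|\boldsymbol H\|_{\rm op}+\|\boldsymbol H\|_{\rm tr}\big).\end{gathered}\tag{16}$$
By truncation, these bounds extend from finite $\boldsymbol y,\boldsymbol H$ to infinite ones with exponentially decaying entries.

**Step 3: the loop equation.** Let $\psi(\theta)=\sin m\theta$, which vanishes at $0$ and $\pi$. Integration by parts gives
$$\mathbb E^a\Big[\sum_i(\psi'+\psi\cot+a\psi f')(\theta_i)+\sum_{i<j}N(\theta_i,\theta_j)\Big]=0,$$
where
$$\begin{aligned}N(\theta,\theta')&:=-\frac{\psi(\theta)\sin\theta-\psi(\theta')\sin\theta'}{\cos\theta-\cos\theta'}\\&=\cos m\theta+\cos m\theta'+2\sum_{0<l<m}\cos l\theta\cos(m-l)\theta'.\end{aligned}$$
We have $N(\theta,\theta)=\psi'+\psi\cot\theta$ and
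$$\psi\cot\theta=\cos m\theta+2\sum_{0<l<m}\chi_{m-l}\cos l\theta+\chi_m.$$
The identity therefore becomes
$$\mathbb E^a\Big[nT_m+\sum_{0<l<m}T_lT_{m-l}+\frac{m+1}2T_m-\frac{3m}8\chi_m+a\sum_if'(\theta_i)\sin m\theta_i\Big]=0 .$$
Multiply by $f_m$ and sum over $m$. The function $h:=\tilde f_\eta f'+\|f\|^2$ is even and has mean zero, so
$$\begin{aligned}n\Big(a\|f\|^2-\mathbb E^a\sum_mf_mT_m\Big)=\mathbb E^a\Big[&\sum_{l,m}f_{l+m}T_lT_m+\sum_m\frac{m+1}2f_mT_m\\&-\frac38\sum_mm\chi_mf_m+aS(h)\Big].\end{aligned}\tag{17}$$

**Step 4: each term on the right is $O(\Lambda/\eta)$.** The first term is $\boldsymbol\zeta^\top\boldsymbol H\boldsymbol\zeta$ with
$$H_{lm}=\sqrt{lm}\,e^{(l+m)\eta/2}f_{l+m}=-2\sum_j\int_{\eta/2}^\infty\sqrt{lm}\,\operatorname{Re}e^{(l+m)(-\tau+\mathrm ix_j)}\,d\tau .$$
The integrand is the real part of a rank one matrix of trace norm at most $1/(4\tau^2)$. So $\|\boldsymbol H\|_{\rm tr}\le k/\eta$. Also, $\boldsymbol H$ is the Hankel matrix of the sine coefficients of the bounded function $\tilde f_0$, multiplied on both sides by $\operatorname{diag}(\sqrt me^{-m\eta/2})$. Hence $\|\boldsymbol H\|_{\rm op}\le C/\eta$, and (16) applies.

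The second term is $\boldsymbol y\cdot\boldsymbol\zeta$ with $|\boldsymbol y|\le C\eta^{-1}\|f_{\boldsymbol x,\eta/4}\|\le C\sqrt\Lambda/\eta$. The third is bounded by $\sum m|f_m|\le2k/\eta$.

For the fourth, extend $\|\cdot\|$ to all smooth periodic functions. Then $\|g\|^2$ is a constant multiple of $\iint|g(\theta)-g(\theta')|^2/\sin^2\frac{\theta-\theta'}2$. It follows that
$$\|h\|\le\sup|\tilde f_\eta|\cdot\|f'\|+\sup|f'|\cdot\|\tilde f_\eta\|\le C\eta^{-1}\|f_{\boldsymbol x,\eta/2}\|\le C\sqrt\Lambda/\eta,$$
and (16) applies again.

Finally, $|\sum f_mT_m-Y(f)|\le k/(d\eta)$. So (17) says that $F'(a)=a\|f\|^2+O(\Lambda/(d\eta))$. Integration in $a$ proves (11). ∎

### D. Proof of Theorem 1: Upper Bound

We bound $Q_k(\mathcal Z;\mathcal B)=Q_k(\mathcal R;\mathcal E_*)$, and may assume $d\ge3$. Put
$$q:=\sqrt2,\qquad\gamma:=\frac1q+\frac{q-1}2=\sqrt2-\frac12.$$
In Steps 1–3, let $k\le d/2$ and $n=d-k$. By (6), replacing $f_{\boldsymbol x,0}$ in (9) with $v_{\boldsymbol x}:=f_{\boldsymbol x,1/d}$ costs at most a factor $e^k$.

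**Step 1: grouping the tuples.** For $0=x_0<x_1<\dots<x_k<x_{k+1}=\pi$, let
$$\rho_j(\boldsymbol x):=\min\{x_j-x_{j-1},\ x_{j+1}-x_j,\ 1/k\}.$$
For a grid tuple, $\rho_j\ge1/d$. Let $I_j\ni x_j$ be the dyadic interval of length $h_j\in(\rho_j/8,\rho_j/4]$, and assign $\boldsymbol x$ to the box $\prod_jI_j$. A box contains at most $C^k\prod_j(dh_j)$ grid tuples.

Every point $\boldsymbol x'$ of such a box is an increasing tuple in $(0,\pi)$ with $2h_j\le\rho_j(\boldsymbol x')\le12h_j$. So a point lies in at most $3^k$ boxes. Since $2(1-\gamma)<1/2$,
$$\begin{aligned}\sum_{\rm boxes}\prod_jh_j^\gamma&\le C^k\int\prod_j\rho_j^{\gamma-1}\,d\boldsymbol x\\&\le C^kk^{(1-\gamma)k}\int\prod_{j=0}^k\Big(1+\frac1{\sqrt{k(x_{j+1}-x_j)}}\Big)d\boldsymbol x\le C^kk^{-\gamma k}.\end{aligned}\tag{18}$$
The integrals run over increasing tuples. For the last inequality, expand the product. Each of the $2^{k+1}$ resulting Dirichlet integrals is at most $C^kk^{-k}$.

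**Step 2: two energy bounds.** By (6) and (7),
$$\langle v_{\boldsymbol x},w\rangle+\tfrac12\|v_{\boldsymbol x}\|^2\le\frac k2\log d-\sum_j\log\sin x_j+\sum_{j<j'}\Gamma_0(x_j,x_{j'})+Ck .$$
The two sums together equal $-\log D(\boldsymbol x)$. Hence
$$D(\boldsymbol x)\exp\big(\langle v_{\boldsymbol x},w\rangle+\tfrac12\|v_{\boldsymbol x}\|^2\big)\le(C\sqrt d)^k.\tag{19}$$

Fix a box, let $z_j$ be the center of $I_j$, and put $v:=-\sum_j\Gamma_{h_j}^{z_j}$. For every $\boldsymbol x$ assigned to this box, we claim that
$$\|v_{\boldsymbol x}-v\|^2\le\sum_j\log(dh_j)+Ck.\tag{20}$$
Expand the left side using (6). The $j$th diagonal term is
$$\Gamma_{2/d}(x_j,x_j)-2\Gamma_{1/d+h_j}(x_j,z_j)+\Gamma_{2h_j}(z_j,z_j)=\log(dh_j)+O(1).$$
Here the logarithm involving $x+\theta$ equals $-\log\sin x_j+O(1)$ in all three kernels, so it cancels.

An off-diagonal term is a mixed second difference of $\Gamma$ with steps $O(h_j)$ and $O(h_{j'})$. The second derivatives of $\Gamma_\eta(x,x')$ are $O(|x-x'|^{-2})$, so this term is at most $Ch_jh_{j'}/|x_j-x_{j'}|^2$. The intervals are disjoint. The sum over $j'\ne j$ is therefore at most $Ch_j\int_{|y|\ge h_j}y^{-2}dy\le C$. This proves (20).

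**Step 3: Hölder's inequality.** In (9), use the triangle inequality across boxes. Within each box, bound the $\ell^2$ norm by the $\ell^q$ norm. By Hölder's inequality, one box contributes at most
$$\big(\mathbb E_ne^{S(v)}\big)^{1-1/q}\Big(\sum_{\boldsymbol x}D(\boldsymbol x)^q\,\mathbb E_ne^{S(qv_{\boldsymbol x}-(q-1)v)}\Big)^{1/q}.$$
Apply (10) to both expectations, and use the identity
$$\Big(1-\frac1q\Big)\|v\|^2+\frac1q\|qv_{\boldsymbol x}-(q-1)v\|^2=\|v_{\boldsymbol x}\|^2+(q-1)\|v_{\boldsymbol x}-v\|^2 .$$
The terms involving $w$ combine to $\langle v_{\boldsymbol x},w\rangle$. By (19) and (20), the contribution is at most $d^C(C\sqrt d)^k\prod_j(dh_j)^\gamma$. Summing with (18) and using (8), we obtain
$$Q_k(\mathcal Z;\mathcal B)\le C\,d^{C/k}L^{\sqrt2-1}\le C\,L^{\sqrt2-1+C/k}.$$
This proves the upper bound for $C/\delta\le k\le d/2$. Applied with $k=\lfloor d/2\rfloor$ and combined with (3), it also covers $k>d/2$.

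**Step 4: bounded $k$.** For $k<C/\delta$, it suffices by (3) to treat $k=1$. Take $\eta=\sqrt{\log d}/d$. By (6), (7) and (11), every grid point $x$ satisfies
$$\sin^qx\ \mathbb E_{d-1}e^{qS(f_{x,0})}\le e^{C\sqrt{\log d}}\,d\,(\sin x)^{q/2-1}.$$
The sum of $(\sin x)^{q/2-1}$ over the grid is at most $Cd$. Bound the $\ell^2$ norm in (9) by the $\ell^q$ norm and apply Jensen's inequality. This gives $\Psi_1(\mathcal B)\le d^{\sqrt2}e^{C\sqrt{\log d}}$, and hence $Q_1(\mathcal Z;\mathcal B)\le d^{\sqrt2-1}e^{C\sqrt{\log d}}$. ∎

### E. Proof of Theorem 1: Lower Bound

The plan is to raise the characteristic polynomial by a factor $L^{\sqrt2-1}$ at $k$ chosen positions, and then to delete a root near each. Each deletion contributes another factor $L$. The resulting peaks are high enough to nearly determine the chosen positions. Different choices therefore make almost disjoint contributions to $\Psi_k$.

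Normalize $\operatorname{vol}\mathcal E=\omega_d$. Fix an integer $M\ge2$ and put
$$q:=\sqrt2,\quad a:=\sqrt2-1,\quad \kappa:=\frac1{M+1},\quad\lambda:=\kappa\log L,\quad\eta_l:=\frac{e^{-l\lambda}}k\ \ (0\le l\le M).$$
Then $d\eta_M=e^\lambda$. We first assume that $k$ and $L$ are both large in terms of $M$. The symbol $o(\Lambda)$ refers to $\min\{k,L\}\to\infty$ with $M$ fixed, uniformly in all other data. In particular, $k+\log d=o(\Lambda)$.

**Step 1: a localized basis.** Define
$$\boldsymbol p_i:=\sqrt{\tfrac2{d+1}}\ \operatorname{diag}\Big(\sin^{M+3}\tfrac{\pi m}{d+1}\Big)_{m\in[d]}\,\boldsymbol\phi\big(\tfrac{\pi i}{d+1}\big),\qquad i\in[d].$$
Since $\prod_m\sin\frac{\pi m}{d+1}=(d+1)2^{-d}$, this basis has absolute determinant at least $2^{-(M+3)d}$. Write $\boldsymbol p(x)=\boldsymbol p_i$ when $x$ lies in the $i$th of $d$ equal cells of $[0,\pi]$.

The function $\sin^{M+3}\pi s$, extended by zero outside $[0,1]$, has $M+3$ bounded weak derivatives. Summation by parts gives
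$$|\boldsymbol p(x)\cdot\boldsymbol\phi(y)|\le C_M\sqrt d\,(1+d|x-y|)^{-M-3},\qquad x,y\in[0,\pi].\tag{21}$$

Split $[0,\pi]$ into $k$ equal blocks. Choose either all their left halves or all their right halves, with equal probability. Then choose independently one uniform point in each chosen half. The points lie in distinct cells, and each cell is hit with probability $k/d$. By (4), one of the two products of half blocks, say $\mathcal W$ with uniform probability measure $\nu$, satisfies
$$\int_{\mathcal W}\|\Pi_{\boldsymbol x}\|_{\mathcal E}\,d\nu\ge2^{-(M+3)k},\qquad\Pi_{\boldsymbol x}:=\boldsymbol p(x_1)\wedge\dots\wedge\boldsymbol p(x_k).\tag{22}$$

**Step 2: an exchange inequality.** Let $\boldsymbol\theta\in[0,\pi]^d$ with $D(\boldsymbol\theta)\ne0$. The $k$-vectors $\pm\Omega_{\boldsymbol\theta_{I^c}}/D(\boldsymbol\theta)$, $|I|=k$, form the basis dual to the wedges $\bigwedge_{i\in I}\boldsymbol\phi(\theta_i)$. Expanding $\Pi_{\boldsymbol x}$ in this basis gives
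$$D(\boldsymbol\theta)\|\Pi_{\boldsymbol x}\|_{\mathcal E}\le\sum_{|I|=k}\big|\det[\boldsymbol p(x_j)\cdot\boldsymbol\phi(\theta_i)]_{j\in[k],\,i\in I}\big|\ \|\Omega_{\boldsymbol\theta_{I^c}}\|_{\mathcal E}.$$
Let $\mathcal A_{\boldsymbol x}\subseteq[0,\pi]^d$ be a measurable family of permutation invariant events. Integrate over $\mathcal A_{\boldsymbol x}$, bound each determinant by its $k!$ absolute terms, and use symmetry. Averaging in $\boldsymbol x$ with (22) yields
$$2^{-(M+3)k}\inf_{\boldsymbol x}\mathbb P_d(\mathcal A_{\boldsymbol x})\le\Psi_k(\mathcal E)\sup_{\boldsymbol\theta'\in[0,\pi]^{d-k}}\mathcal N(\boldsymbol\theta'),\tag{23}$$
where
$$\mathcal N(\boldsymbol\theta'):=\int_{\mathcal W}\int_{[0,\pi]^k}\mathbf 1_{\mathcal A_{\boldsymbol x}}(\boldsymbol\theta',\boldsymbol y)\prod_j|\boldsymbol p(x_j)\cdot\boldsymbol\phi(y_j)|\,d\boldsymbol y\,d\nu(\boldsymbol x).$$
It remains to construct events of large probability for which $\mathcal N$ is small. The ellipsoid plays no further role.

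**Step 3: increments between scales.** For $l\in[M]$, put
$$g_{x,l}:=\Gamma^x_{\eta_{l-1}}-\Gamma^x_{\eta_l}=-\int_{\eta_l}^{\eta_{l-1}}K_\tau(x,\cdot)\,d\tau,$$
where the Poisson kernel gives
$$K_\tau(x,\theta):=-\partial_\tau\Gamma_\tau(x,\theta)=-1+\sum_\pm\sum_{i\in\mathbb Z}\frac\tau{\tau^2+(x\pm\theta+2\pi i)^2}.$$
The half blocks are separated by gaps of length $\pi/(2k)$. Only the first and the last can touch their mirror images. So, for $\boldsymbol x,\boldsymbol x'\in\mathcal W$ and $\tau\le2/k$,
$$\sum_{j,j'}\Big|K_\tau(x'_j,x_{j'})-\frac{\mathbf 1_{j=j'}\,\tau}{\tau^2+(x'_j-x_j)^2}\Big|\le C\Big(k^2+\frac1\tau\Big).\tag{24}$$
The right side has integral $o(\Lambda)$ over $[1/d,2/k]$.

Fix $\boldsymbol x\in\mathcal W$ and put $f:=f_{\boldsymbol x,\eta_M}$. For $U\subseteq[k]\times[M]$, let $g_{\boldsymbol x',U}:=\sum_{(j,l)\in U}g_{x'_j,l}$. We claim the following.

- **(a)** $\|g_{\boldsymbol x',U}\|^2=|U|\lambda+o(\Lambda)$ and $\langle g_{\boldsymbol x',U},w\rangle=o(\Lambda)$.
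- **(b)** For $g=g_{\boldsymbol x,U}$, both $\langle f,g\rangle$ and $-\sum_jg(x_j)$ equal $|U|\lambda+o(\Lambda)$.
- **(c)** Let $U(\boldsymbol x'):=\{(j,l):\eta_{l-1}\le|x'_j-x_j|\}$. For $g=g_{\boldsymbol x',U(\boldsymbol x')}$, both quantities in (b) are $o(\Lambda)$.

By (6), the squared norm in (a) and the quantities in (b), (c) are signed sums of integrals of $K_\tau$ over subintervals of $[1/d,2/k]$. By (24), only the displayed terms with $j=j'$ matter.

In (a), the levels $l,l'$ at one point contribute
$$\log\frac{(\eta_{l-1}+\eta_{l'})(\eta_l+\eta_{l'-1})}{(\eta_l+\eta_{l'})(\eta_{l-1}+\eta_{l'-1})}=\lambda\mathbf 1_{l=l'}+O(1).$$
The assertion about $w$ then follows from Cauchy–Schwarz. In (b) and (c), the integration range is $[\eta_l,\eta_{l-1}]$ or its translate by $\eta_M$. Each integral is $\lambda+O(1)$ in (b) and $O(1)$ in (c). This proves the claims.

We have $f=f_{\boldsymbol x,\eta_0}+g_{\boldsymbol x,[k]\times[M]}$, and $\|f_{\boldsymbol x,\eta_0}\|^2\le Ck$ by Proposition 3. Hence also $\|f\|^2\le\Lambda+o(\Lambda)$.

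**Step 4: the events.** Identify a tuple with the sum of the unit masses at its entries. For a signed measure $\sigma$, define the shortfall
$$\mathsf s(\boldsymbol x',\sigma):=\sum_{j,l}\Big(q\lambda-\int g_{x'_j,l}\,d\sigma\Big)_+ .$$
For $\tau\le1/k$, the formula for $K_\tau$ gives $\sum_j|K_\tau(x_j',\theta)|\le C/\tau$ and $\sum_j|\partial_\theta K_\tau(x'_j,\theta)|\le C/\tau^2$. Moving one unit mass by a distance $h$ therefore changes $\mathsf s$ by at most
$$C\int_{1/d}^{1/k}\min\{1/\tau,\ h/\tau^2\}\,d\tau\le C_1\log(1+dh),\tag{25}$$
where $C_1$ is absolute. Put $C_2=1+2C_1$ and $C_3=2C_2+3$. Let $\mathcal A_{\boldsymbol x}$ consist of those $\boldsymbol\theta$ for which
$$\mathsf s(\boldsymbol x,\boldsymbol\theta-\boldsymbol x)\le\kappa\Lambda,\tag{26}$$
$$\nu\{\boldsymbol x':\mathsf s(\boldsymbol x',\boldsymbol\theta-\boldsymbol x)\le C_2\kappa\Lambda\}\le e^{-(1-C_3\kappa)\Lambda}.\tag{27}$$
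Here $\boldsymbol\theta-\boldsymbol x$ is a difference of measures.

**Step 5: the overlap is small.** Fix $\boldsymbol\theta'$. Call $\boldsymbol y$ close to $\boldsymbol x$ if $\sum_j\log(1+d|y_j-x_j|)\le\kappa\Lambda$. By (21), the pairs that are not close contribute at most $(C_M/\sqrt d)^ke^{-\Lambda}$ to $\mathcal N(\boldsymbol\theta')$.

Suppose that some close pair $(\boldsymbol x^0,\boldsymbol y^0)$ contributes, and let $(\boldsymbol x,\boldsymbol y)$ be any other. Apply (26) to $(\boldsymbol\theta',\boldsymbol y)\in\mathcal A_{\boldsymbol x}$, and then apply (25) to both pairs. This gives
$$\mathsf s(\boldsymbol x,\boldsymbol\theta'+\boldsymbol y^0-\boldsymbol x^0)\le C_2\kappa\Lambda .$$
Condition (27) for $(\boldsymbol\theta',\boldsymbol y^0)\in\mathcal A_{\boldsymbol x^0}$ bounds the measure of all such $\boldsymbol x$. Using (21) again,
$$\mathcal N(\boldsymbol\theta')\le(C_M/\sqrt d)^k\,e^{-(1-C_3\kappa)\Lambda}.\tag{28}$$

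**Step 6: the probability is large.** Let $\widetilde{\mathbb P}$ be the probability law proportional to $e^{aY(f)}\mathbb P_d$. Since $d\eta_M\to\infty$, (11) gives
$$\log\mathbb E_de^{aY(f)}=\tfrac12a^2\|f\|^2+o(\Lambda).$$
Together with (10), this implies for every test function $g$ that
$$\widetilde{\mathbb E}\,e^{Y(g)}\le\exp\big(a\langle f,g\rangle+\tfrac12\|g\|^2+o(\Lambda)\big).\tag{29}$$
In particular, suppose $\|g\|^2\le2\Lambda$. Then $|Y(g)-a\langle f,g\rangle|\le\kappa\Lambda/2$ outside an event of $\widetilde{\mathbb P}$-probability at most $e^{-c\kappa^2\Lambda}$.

Apply this to $f$ and to the $2^{kM}=e^{o(\Lambda)}$ functions $g_{\boldsymbol x,U}$. By (a), (b) and $1+a=q$, with probability tending to one,
$$\int g_{\boldsymbol x,U}\,d(\boldsymbol\theta-\boldsymbol x)\ge q|U|\lambda-\kappa\Lambda\ \ \text{for all }U,\qquad Y(f)\le a\|f\|^2+\kappa\Lambda.\tag{30}$$
The first condition is (26).

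To check (27), fix $\boldsymbol x'$ and put $U=U(\boldsymbol x')$, $g=g_{\boldsymbol x',U}$. If $\mathsf s(\boldsymbol x',\boldsymbol\theta-\boldsymbol x)\le C_2\kappa\Lambda$, then (a) and (c) give
$$Y(g)\ge q|U|\lambda-C_2\kappa\Lambda-o(\Lambda).$$
Apply (29) to $qg$ and use $q^2/2=1$. The probability of this event is at most
$$\exp\big(-|U|\lambda+2C_2\kappa\Lambda+o(\Lambda)\big).$$
If exactly $u<M$ levels of the $j$th point belong to $U$, then $|x'_j-x_j|<\eta_{M-u-1}$. This has $\nu$-probability at most $2e^{-(M-u-1)\lambda}$, and that bound is trivial for $u=M$. Hence
$$\int e^{-|U(\boldsymbol x')|\lambda}\,d\nu\le\big(2(M+1)e^{-(M-1)\lambda}\big)^k=e^{-(1-2\kappa)\Lambda+o(\Lambda)}.$$
By Fubini's theorem and Markov's inequality, (27) fails with probability at most $e^{-\kappa\Lambda+o(\Lambda)}$.

Thus (27) and (30) hold together with $\widetilde{\mathbb P}$-probability at least $1/2$. Undoing the tilt on this event gives
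$$\mathbb P_d(\mathcal A_{\boldsymbol x})\ge\tfrac12\exp\big(-\tfrac12a^2\|f\|^2-a\kappa\Lambda-o(\Lambda)\big)\ge e^{-(a^2/2+2\kappa)\Lambda}.\tag{31}$$

**Step 7: conclusion.** Note that $1-a^2/2=\sqrt2-\frac12$. Inserting (28) and (31) in (23), we find
$$\Psi_k(\mathcal E)^{1/k}\ge c_M\sqrt d\,L^{\sqrt2-1/2-(C_3+2)\kappa}.$$
Choose $M$ so that $(C_3+2)\kappa\le\delta$. By (8), the lower bound holds whenever $\min\{k,L\}\ge k_\delta$, for some integer $k_\delta$.

If $L\le k_\delta^2$, it follows from $Q_k\ge1$. If $L>k_\delta^2$ and $k<k_\delta$, it follows from $Q_k\ge Q_{k_\delta}$ in (3). ∎

### F. Proof of Corollary 2

Theorem 1 with $k=1$ gives the single input case. The general case follows from the product formula
$$\operatorname{iq}(\mathcal R^\Box)=d\prod_j\big(\operatorname{iq}(\mathcal R_j)/r_j\big)^{r_j/d}.$$
To prove it, scale each factor to unit volume. Let $\mathcal E=\boldsymbol P\mathcal B$ with $\det\boldsymbol P=1$. Let $\mathcal E_j$ be its projection on the $j$th factor, and let $D_j$ be the determinant of the $j$th diagonal block of $\boldsymbol P\boldsymbol P^\top$.

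Almost every normal of the product lies in one factor space. So $\boldsymbol P^{-1}\mathcal R^\Box$ has surface area
$$dV_1(\mathcal R^\Box,\mathcal E)=\sum_jr_jV_1(\mathcal R_j,\mathcal E_j)\ge\sum_j\operatorname{iq}(\mathcal R_j)\,D_j^{1/(2r_j)}.$$
Fischer's inequality gives $\prod_jD_j\ge1$. The arithmetic–geometric mean inequality with weights $r_j/d$ then gives the lower bound. For equality, take $\boldsymbol P$ block diagonal with optimal blocks, scaled so that the $j$th summand is proportional to $r_j$. ∎

### G. Proof of Theorem 3

We may assume $\delta<\sqrt2-1$. Put $\mathcal E=e^{t\boldsymbol A}\mathcal X_0$, which has the same volume as $\mathcal X_0$. By (1) and (2),
$$(1+\Delta)^d=1+\sum_{k=1}^d\binom dk\big(\varepsilon\,Q_k(\mathcal R;\mathcal E)\big)^k.\tag{32}$$

For the lower bound, let $\sigma=\sqrt2-\delta$. By Theorem 1, the $k$th summand is at least $(e(y/k)^\sigma)^k$, where $y=c_\delta d\varepsilon^{1/\sigma}\le d$. If $y\ge1$, the summand $k=\lfloor y\rfloor$ gives $d\Delta\ge y/2$. If $y<1$, the summand $k=1$ gives $d\Delta\ge cy^\sigma$. Thus
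$$\Delta\ge c_\delta\min\{\varepsilon^{1/\sigma},\ \varepsilon d^{\sigma-1}\}.$$
This suffices because $1/\sigma\le(1+\delta)/\sqrt2$.

For the upper bound, let $\mathcal E$ be homothetic to $\mathcal E_*$, and let $\sigma=\sqrt2+\delta$. By (3) and (32), $\Delta\le\varepsilon Q_1\le C_\delta\varepsilon d^{\sigma-1}$. Also, with $y=C_\delta d\varepsilon^{1/\sigma}$, the $k$th summand is at most $(y/k)^{\sigma k}\le(y^k/k!)^\sigma$. Hence $(1+\Delta)^d\le e^{\sigma y}$, and so $\Delta\le C_\delta\varepsilon^{1/\sigma}$. These two bounds suffice because $1/\sigma\ge(1-\delta)/\sqrt2$. ∎

### H. Proof of (12) and Corollary 4

Mixed volumes are monotone under inclusion [18, Sec. 5.1]. So, for every $\mathcal E$,
$$Q_k(\mathcal K_1;\mathcal E)^k(\operatorname{vol}\mathcal K_1)^{1-k/d}\le Q_k(\mathcal K_2;\mathcal E)^k(\operatorname{vol}\mathcal K_2)^{1-k/d}.$$
Taking infima and using $\operatorname{vol}\mathcal K_1\le\operatorname{vol}\mathcal K_2$ gives (12).

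For the unit cube and $\operatorname{vol}\mathcal E=\omega_d$, (13) and (4) give $V_k\ge\omega_k$, with equality for the ball. Every parallelotope therefore has $Q_k=\omega_k^{1/k}/\omega_d^{1/d}\asymp\sqrt L$.

Take $k=\lfloor d/L_0\rfloor$, where $L_0$ is a large constant and $d\ge L_0$. By Theorem 1 with $\delta=0.05$, the number $Q_k(\mathcal R)$ is at least $2$ and at most half the value for a parallelotope. By (12), both volume ratios in the corollary are at most $2^{-k}$. ∎
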